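# Sharp Generalization for Shallow Neural Networks with Channel Attention: The Optimal Size of the Attention Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonparametric regression on the unit sphere in $\mathbb R^d$ by a two-layer ReLU network with channel attention, trained by gradient descent with early stopping. The risk bound $\mathcal O(\varepsilon_n^2)$, where $\varepsilon_n$ is the critical rate of the attention kernel, is known when the attention matrix is built from $N\gtrsim\varepsilon_n^{-8}$ draws from the covariate distribution [22], or from $N\gtrsim\varepsilon_n^{-6}$ draws for smoother targets [23]. Both numbers exceed the sample size $n$ by a polynomial factor. We prove that no additional draws are needed and that the optimal size is $N\asymp\varepsilon_n^{-(d-1)/(d+2)}=o(\sqrt n)$. For every covariate distribution, a deterministic rule selects and rescales this many training inputs, and the trained network has risk $\mathcal O(\varepsilon_n^2)$. When the covariate density is bounded below, no attention sample of smaller order achieves this risk. For i.i.d. attention samples under polynomial eigenvalue decay we find the exact threshold, which is polynomially larger. The sufficient width also decreases, from $\varepsilon_n^{-16}$ in [22] and $\varepsilon_n^{-6}$ in [23] to $\varepsilon_n^{-4}$, up to logarithms.

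## 1. Introduction

Early-stopped gradient descent (GD) attains sharp regression rates for kernel methods [17] and for wide neural networks [11, 15]. Yang [22] proved such a rate for a two-layer network with channel attention modeled on cross-covariance attention [1]. The attention matrix is the covariance of the hidden channels over a sample $\mathbf Q$ of $N$ points, which we call the *attention sample*. The main theorem of [22] allows any continuous covariate distribution $P$, but it needs $N\gtrsim\varepsilon_n^{-8}$ draws from $P$. The subsequent work of Yang and Li [23] treats smoother targets and needs $N\gtrsim\varepsilon_n^{-6}$. Since $\varepsilon_n^2\lesssim n^{-1/2}$, a learner who has only the training set can use neither result. Related work is discussed in Appendix D.

**Summary of Contributions.** We determine how large the attention sample must be.

- For every $P$, a selection of $\mathcal O(\varepsilon_n^{-(d-1)/(d+2)})$ rescaled training inputs gives risk $\mathcal O(\varepsilon_n^2)$. Neither the selection nor the stopping time requires knowledge of $P$ (Theorem 1).
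- This size is optimal up to a constant factor among all attention samples (Theorem 2).
- Under the eigenvalue decay $\lambda_j\asymp j^{-2\alpha}$, the i.i.d. scheme of [22] has the threshold $N\asymp n^{(2\alpha+1)/(6\alpha+1)}$. The previous sufficient size was $n^{24\alpha/(6\alpha+1)}$ (Theorem 3).

**Novelty and Differences from [22, 23].** Those works approximate the attention kernel uniformly by Monte Carlo sampling. We give a much weaker deterministic condition on $\mathbf Q$, which remains sufficient when $\mathbf Q$ depends on the training inputs. We then meet this condition by matching polynomial moments on an adaptive partition of the sphere.

Section 2 gives the setup and Section 3 the results. Appendix A states the algorithms, Appendix B outlines the proofs, and Appendices C and E contain the tools and the proofs.

**Notations.** We write $\mathcal X=\mathbb S^{d-1}$ and $[n]=\{1,\dots,n\}$, and $U$ is the uniform distribution on $\mathcal X$. The $L^2(\nu)$ norm is $\|\cdot\|_\nu$, and $\|\nu\|_1$ is the total variation norm of a signed measure. An unmarked norm is a Euclidean, reproducing kernel Hilbert space (RKHS) or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Unless stated otherwise, the constants $C,c$ and those in $\lesssim$ and $\asymp$ depend only on the fixed parameters $d,s,\kappa,\mu_0,\sigma_0,c_1$ introduced below.

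## 2. Problem Setup

### 2.1. Two-Layer Neural Network

The training inputs $\mathbf S=(x_1,\dots,x_n)$ are i.i.d. from an arbitrary distribution $P$ on $\mathcal X$. Their empirical distribution is $P_n$, and $\|\cdot\|_n=\|\cdot\|_{P_n}$. The responses are $y_i=f^*(x_i)+\xi_i$, with independent centered sub-Gaussian noise of variance proxy $\sigma_0^2>0$.

Let $\sigma(u)=\max\{u,0\}$ and $\phi_{\mathbf W}(x)=m^{-1/2}(\sigma(w_r^\top x))_{r\in[m]}$. The initial weights $w_r(0)$ are i.i.d. $\mathcal N(0,\kappa^2\mathbf I_d)$ with $\kappa\in(0,1]$, and $\phi=\phi_{\mathbf W(0)}$. For a real number $p\ge1$, the network is
$$f(\mathbf W,a,x)=\phi_{\mathbf W}(x)^\top\mathbf A^pa,\qquad \mathbf A=\frac1N\sum_{i=1}^N\phi(q_i)\phi(q_i)^\top. \tag{1}$$
The case $p=1$ is the network of [22]. We use larger powers for the smoother targets of [23].

**The Attention Sample.** An attention sample is a list $\mathbf Q=(q_1,\dots,q_N)$ of nonzero vectors in $\mathbb R^d$ with $\sum_i\|q_i\|^2=N$. Every list of points of $\mathcal X$ qualifies. By the homogeneity of $\sigma$,
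$$\mathbf A=\int\phi\phi^\top d\omega_{\mathbf Q},\qquad\omega_{\mathbf Q}=\frac1N\sum_{i=1}^N\|q_i\|^2\delta_{q_i/\|q_i\|},$$
and $\omega_{\mathbf Q}$ is a probability measure on $\mathcal X$. Thus rescaling a point changes its weight. The pair $(\mathbf S,\mathbf Q)$, the noise and $\mathbf W(0)$ are independent, but $\mathbf Q$ may depend on $\mathbf S$.

### 2.2. Kernel and Target Function for Nonparametric Regression

With $u=x^\top z$, let
$$K(x,z)=\mathbb E\big[\phi(x)^\top\phi(z)\big]=\frac{\kappa^2}{2\pi}\Big(u(\pi-\arccos u)+\sqrt{1-u^2}\Big)\in[0,\tfrac12].$$
Let $\mathcal H$ be its RKHS and $K_x=K(x,\cdot)$. For a finite signed measure $\nu$, put $\Sigma_\nu=\int K_x\otimes K_x\,d\nu(x)$. We abbreviate $\Sigma=\Sigma_P$, $\Sigma_n=\Sigma_{P_n}$ and $\Sigma_Q=\Sigma_{\omega_{\mathbf Q}}$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the integral operator of $K$ on $L^2(P)$, with orthonormal eigenfunctions $e_j$.

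Put $s=2p+1$. We assume that
$$f^*=\Sigma^ph\quad\text{for some }h\in\mathcal H\text{ with }\|h\|\le\mu_0 .$$
Equivalently, $f^*=\sum_j\beta_je_j$ with $\sum_j\beta_j^2/\lambda_j^s\le\mu_0^2$. This is the interpolation ball $[\mathcal H_K]^s(\mu_0)$, with $s=3$ in [22] and $s\ge5$ in [23]. As in those works, the critical rate $\varepsilon_n$ is the positive solution of
$$\varepsilon^2=\frac{\sigma_0^2}{n}\sum_j\min\{1,\lambda_j^s/\varepsilon^2\}. \tag{2}$$
Let $\widehat\varepsilon_n$ solve (2) with the eigenvalues of the matrix $(K(x_i,x_j)/n)_{i,j}$ in place of the $\lambda_j$.

## 3. Main Results

Throughout, $d\ge5$ is fixed and $n$ exceeds a sufficiently large constant. Fix any $c_1\ge4$ and a learning rate $\eta\in(0,1]$, and let $T=\lfloor c_1/(\eta\varepsilon_n^2)\rfloor$. Let $f_t$ be the network after $t$ steps of GD on both layers (Algorithm 1). We assume that
$$m\ge3,\qquad m/\log m\ge C\varepsilon_n^{-4} \tag{3}$$
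for a sufficiently large $C$. The risk bound of interest is
$$\mathbb E_P\big[(f_t-f^*)^2\big]\lesssim\frac1{\eta t}\qquad\text{for all }t\in[T]. \tag{4}$$
For $\eta t\asymp\varepsilon_n^{-2}$ it gives $\mathcal O(\varepsilon_n^2)$, the conclusion of [22, Theorem 1].

**Theorem 1.** *Let $s=3$ or $s\ge5$, and let $P$ be any distribution on $\mathcal X$. Each of the following holds with probability at least $1-4/n-\exp(-n\varepsilon_n^2/\sigma_0^2)$.*

*(a) We have $\varepsilon_n/2\le\widehat\varepsilon_n\le2\varepsilon_n$. Algorithm 2 returns an attention sample of*
$$N\lesssim\varepsilon_n^{-\frac{d-1}{d+2}} \tag{5}$$
*rescaled training inputs, and the network built from it satisfies (4).*

*(b) If $s=3$, the same sample also satisfies*
$$N\lesssim\log n\cdot\#\{j:\lambda_j\ge c\,\varepsilon_n/\log^3n\}. \tag{6}$$

*(c) If $s=3$ and $N\ge C\varepsilon_n^{-d/(d+2)}$ is prescribed, the rounding step of Algorithm 2 returns $N$ training inputs, with repetitions and without rescaling, for which (4) holds.*

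In particular, the computable stopping time $\lfloor1/(\eta\widehat\varepsilon_n^2)\rfloor$ gives risk $\mathcal O(\varepsilon_n^2)$. If $s=3$ and $\lambda_j\asymp j^{-2\alpha}$, then (6) gives the rate $n^{-6\alpha/(6\alpha+1)}$ with $N\lesssim n^{3/(12\alpha+2)}\log^4n$.

**Optimality of the Size in Theorem 1.** The bound (5) cannot be improved, even by an attention sample chosen with knowledge of $P$, the responses and the target.

**Theorem 2.** *Let $s\ge3$ and $m\ge\varepsilon_n^{-5}$, and suppose that $P\ge c_PU$ for some $c_P>0$. There is a target $f^*\in[\mathcal H_K]^s(\mu_0)$ such that, with probability at least $1-2/n$, simultaneously for all $N$, all attention samples of size $N$ and all $t\in[T]$,*
$$\|f_t-f^*\|_P\ge cN^{-\frac{d+2}{d-1}}-C\varepsilon_n .$$
*Here $c$ may depend on $P$. Hence risk $\mathcal O(\varepsilon_n^2)$ requires $N\gtrsim\varepsilon_n^{-(d-1)/(d+2)}$.*

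**The Threshold for I.I.D. Attention Samples.** Define $N_*=\sum_j\lambda_j^2/(\lambda_j^s+\varepsilon_n^2)$.

**Theorem 3.** *Let $q_1,\dots,q_N$ be i.i.d. from $P$, with any dependence on $\mathbf S$.*

*(a) Let $s\ge3$ and let $P$ be arbitrary. If $N\ge C(N_*+\varepsilon_n^{-2+4/s}\log n)$, then (4) holds with the probability stated in Theorem 1. This condition holds when $N\ge2C\varepsilon_n^{-2+2/s}$, and in particular for $\mathbf Q=\mathbf S$.*

*(b) Let $s=3$ and $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, so that $N_*\asymp n^{(2\alpha+1)/(6\alpha+1)}$. Here all constants, including the one in (3), may depend on $P$. There is a target $f^*\in[\mathcal H_K]^3(\mu_0)$ such that, if $C\varepsilon_n^{-2/3}\log n\le N\le N_*$, then with probability at least $1/20$,*
$$\mathbb E_P\big[(f_t-f^*)^2\big]\gtrsim\varepsilon_n^2\,N_*/N\qquad\text{for all }t\in[T].$$

**Table 1.** Sufficient sizes for risk $\mathcal O(\varepsilon_n^2)$. Logarithms are omitted from the widths and from the first two rows.

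| Result | $s$ | Attention sample | Size $N$ | Width $m$ |
|---|---|---|---|---|
| [22] | $3$ | additional draws from $P$ | $\varepsilon_n^{-8}$ | $\varepsilon_n^{-16}$ |
| [23] | $\ge5$ | additional draws from $P$ | $\varepsilon_n^{-6}$ | $\varepsilon_n^{-6}$ |
| Theorem 3(a) | $\ge3$ | first $N$ training inputs | $\varepsilon_n^{-2+2/s}$ | $\varepsilon_n^{-4}$ |
| Theorem 1(c) | $3$ | selected training inputs | $\varepsilon_n^{-d/(d+2)}$ | $\varepsilon_n^{-4}$ |
| Theorem 1(a) | $3$ or $\ge5$ | selected and rescaled training inputs | $\varepsilon_n^{-(d-1)/(d+2)}$ (optimal) | $\varepsilon_n^{-4}$ |

For example, let $P=U$ and $s=3$. For the kernel $K$ we then have $2\alpha=(d+2)/(d-1)$, by (T5) below. The size required in [22] exceeds $n^3$. The i.i.d. threshold is $n^{(2d+1)/(4d+5)}$, and the optimal size is $n^{3(d-1)/(8d+10)}\le n^{3/8}$.

## 4. Conclusion

Channel attention attains its sharp risk bound from the training set alone, and the optimal distribution-free size of the attention sample is $\varepsilon_n^{-(d-1)/(d+2)}$. Some questions remain open. If rescaling is forbidden, Theorems 1(c) and 2 differ by the factor $\varepsilon_n^{-1/(d+2)}$. For $3<s<5$ our only upper bound is Theorem 3(a). We make no optimality claim for the width, and the constants in Theorem 1 grow rapidly with $d$.

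## Appendix A. Training by Gradient Descent and Selection of the Attention Sample

**Algorithm 1 (GD, as in [22]).** Start from $a_0=0$ and $\mathbf W(0)$, keep $\mathbf A$ fixed, and iterate
$$a_{t+1}=a_t-\frac\eta n\sum_i(f_t(x_i)-y_i)\,\mathbf A^p\phi_{\mathbf W(t)}(x_i),$$
$$w_r(t+1)=w_r(t)-\frac{\eta\,[\mathbf A^pa_t]_r}{n\sqrt m}\sum_i(f_t(x_i)-y_i)\,\mathbb 1_{\{w_r(t)^\top x_i\ge0\}}\,x_i .$$

The cubes of *level* $l\ge0$ are the half-open cubes obtained by bisecting $[-2,2)^d$ $l$ times in every coordinate. Put $\rho_l=2^{-l}$. For a cube $B$ of level $l$, let
$$\psi_B(z)=\big(1+\operatorname{dist}(\{z,-z\},B)/\rho_l\big)^{-d-1}.$$
Over the cubes of one level, $\sum_B\psi_B(z)\lesssim1$. The *load* of $B$ is $\ell(B)=P_n(B)$ if $s=3$, and $\ell(B)=\int\psi_B\,dP_n$ if $s\ge5$. In both cases $P_n(B)\le\ell(B)$, and the loads on one level sum to $\mathcal O(1)$.

Let $R=\binom{3d+6}{d}$, the dimension of the polynomials on $\mathbb R^d$ of degree at most $2d+6$. Let $c_0$ be a sufficiently small constant, and put
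$$l_0=\min\{l:\rho_l^{d+2}\le\widehat\varepsilon_n\},\qquad\tau_l=c_0\widehat\varepsilon_n(1+|l-l_0|)^{-3}.$$

**Algorithm 2 (selection).**

1. Starting from $[-2,2)^d$, split a cube $B$ of level $l$ into its $2^d$ children whenever it contains a training input and $\rho_l^3\ell(B)>\tau_l$. Call the final cubes *leaves*.
2. On each leaf, replace $P_n$ by a nonnegative measure on at most $R$ of its training inputs that has the same moments up to degree $2d+6$. This is possible by Carathéodory's theorem. Let $\omega$ be the resulting probability measure.
3. Let $N$ be the size of the support of $\omega$. Return the vectors $\sqrt{N\omega(\{x\})}\,x$ for $x$ in this support. Then $\omega_{\mathbf Q}=\omega$.

*Rounding step (replaces step 3 when $N$ is prescribed).* Give each support point $x$ the value $N\omega(\{x\})$. Start at a level whose cubes separate these points, and proceed to level $0$. While a cube of the current level contains more than $R$ non-integer values, move these values along a nonzero direction that preserves the moments up to degree $2d+6$, until one of them first becomes an integer. At the end at most $R$ non-integer values remain. Round them up or down so that the total stays $N$, and use the values as multiplicities.

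## Appendix B. Roadmap of Proofs

### B.1. Kernel Complexity

Write $\varepsilon=\varepsilon_n$, and define
$$\lambda=\varepsilon^{2/s},\qquad k=\frac{n\varepsilon^2}{\sigma_0^2}=\sum_j\min\{1,\lambda_j/\lambda\}^s,\qquad\zeta=\frac{\log m}{\varepsilon^4m}.$$
By (3), $\zeta$ is below any prescribed constant.

Since $\operatorname{tr}\Sigma\le1/2$, equation (2) gives $\varepsilon^2\le\sigma_0/\sqrt n$. Jensen's inequality gives
$$\lambda_1\ge\iint K\,dP\,dP=\mathbb E\Big(\int\sigma(w_1(0)^\top x)\,dP(x)\Big)^2\ge\frac{\kappa^2}{2\pi},$$
so $k\ge1$ for large $n$. Hence
$$n^{-1}\lesssim\varepsilon^2\lesssim n^{-1/2},\qquad n^{-1/3}\lesssim\lambda\lesssim n^{-1/(2s)}.$$

We measure the quality of $\mathbf Q$ through the operators
$$M=\Sigma^{1/2}(\Sigma^s+\varepsilon^2)^{-1/2},\qquad\mathcal E=\Sigma_Q^p-\Sigma^p .$$
Since $\|f\|_P=\|\Sigma^{1/2}f\|$ for $f\in\mathcal H$, the spectral theorem gives
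$$\|Mf\|\le\|f\|_P/\varepsilon,\qquad\|M\|\le\lambda^{-p}=\sqrt\lambda/\varepsilon,\qquad\|M\|_{\rm HS}\le1/\varepsilon. \tag{7}$$

### B.2. Detailed Roadmap and Key Results

The events $\Omega_S$ and $\Omega_W$ are defined in Section E.1, and each has probability at least $1-1/n$. The first result reduces the risk of the trained network to three properties of $\Sigma_Q$.

**Theorem 4.** *Let $1\le b\lesssim1/\varepsilon$. Fix $\mathbf S$ and $\mathbf Q$ with the following properties.*

- *(K1) Some $\theta^\circ\in\mathcal H$ satisfies $\|\theta^\circ\|\lesssim b$ and $\|\Sigma_Q^p\theta^\circ-f^*\|_P+\|\Sigma_Q^p\theta^\circ-f^*\|_n\lesssim b\varepsilon$.*
- *(K2) The eigenvalues $\gamma_j$ of $\Sigma_Q^p\Sigma_n\Sigma_Q^p$ satisfy $\sum_j\min\{1,\gamma_j/\varepsilon^2\}\lesssim b^2k$.*
- *(K3) Every $\theta\in\mathcal H$ satisfies $\|\Sigma_Q^p\theta\|_P\lesssim\|\Sigma_Q^p\theta\|_n+\varepsilon\|\theta\|$.*

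*On $\Omega_W$, with probability at least $1-e^{-k}-e^{-n}$ over the noise, the following holds for all $t\in[T]$. We have $\|f_t-f^*\|_P^2\lesssim b^2/(\eta t)$, and some $\theta\in\mathcal H$ satisfies $\|\theta\|\lesssim b$ and $\|f_t-\Sigma_Q^p\theta\|_P\lesssim\zeta^{1/4}b\varepsilon$.*

The second result is a deterministic criterion, so it applies to attention samples that depend on $\mathbf S$.

**Theorem 5.** *Let $b\ge1$. On $\Omega_S$, the conditions*
$$\|M\mathcal E\|_{\rm HS}^2\lesssim b^2k,\qquad\|\mathcal E\|_{\rm HS}^2\lesssim1/\log n \tag{8}$$
*imply (K2) and (K3). If in addition*
$$\|M\mathcal E\|\le1/4, \tag{9}$$
*then (K1) holds with $b=1$.*

The main step is to meet this criterion with few points.

**Theorem 6.** *On $\Omega_S$, the attention samples in Theorem 1(a) and (c) satisfy (8) with $b=1$, and (9). The size bounds (5) and (6) hold in their stated cases.*

The proof uses that $K$ has a cubic singularity. A change of measure on a cube of level $l$ that preserves enough moments alters $\int K_x\,d\nu$ by about $\rho_l^3$ times the mass moved, with fast decay away from the cube and its antipode (Lemma 8). Lemma 9 turns this estimate into bounds for the operator $\Sigma_\nu$.

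## Appendix C. Mathematical Tools

**(T1)** Let $Z,Z_1,\dots,Z_N$ be i.i.d. in a separable Hilbert space, with $\|Z\|\le L$ and $\mathbb E\langle Z,v\rangle^2\le V$ for all unit vectors $v$. With probability at least $1-e^{-u}$,
$$\Big\|\frac1N\sum_iZ_i-\mathbb EZ\Big\|\lesssim\sqrt{\frac{\mathbb E\|Z\|^2}N}+\sqrt{\frac{Vu}N}+\frac{Lu}N .$$
This is [4, Theorem 2.1] applied to the linear functionals of norm one.

**(T2)** Let $\nu$ be the empirical distribution of $N$ i.i.d. draws from $P$. If $1/n\le\mu\le1$ and $N\mu\ge C\log n$, then with probability at least $1-1/(2n)$,
$$\tfrac12(\Sigma+\mu)\preceq\Sigma_\nu+\mu\preceq\tfrac32(\Sigma+\mu).$$
This is the Bernstein inequality with intrinsic dimension ([20, Theorem 7.3.1]; see [14] for Hilbert spaces), applied to $z\otimes z$ with $z=(\Sigma+\mu)^{-1/2}K_x$. These operators have norm at most $1/\mu$. Their second moment is at most $\mu^{-1}\Sigma(\Sigma+\mu)^{-1}$, whose intrinsic dimension is $\mathcal O(1/\mu)$.

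**(T3)** For a fixed matrix $X$ and the noise vector $\xi$, with probability at least $1-e^{-u}$ we have $\|X\xi\|^2\le\sigma_0^2(2\|X\|_{\rm HS}^2+3u\|X\|^2)$ [10].

**(T4)** Let $X,Y$ be positive compact operators with complete orthonormal eigensystems $(\alpha_i,u_i)$ and $(\beta_j,v_j)$. For a function $g$,
$$\langle u_i,(g(X)-g(Y))v_j\rangle=(g(\alpha_i)-g(\beta_j))\langle u_i,v_j\rangle .$$
Summing squares turns a scalar bound on $|g(\alpha)-g(\beta)|$ into a Hilbert–Schmidt bound. This remains true after multiplying on the left by a function of $X$ and on the right by a function of $Y$. We also use $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$, which follows from the operator monotonicity of the square root.

**(T5)** Let $T_U$ be the integral operator of $K$ on $L^2(U)$. It is diagonalized by spherical harmonics, and its eigenvalue in every even degree $j$ is $\asymp(1+j)^{-(d+2)}$ [2, Appendix D]. In particular, $\mathcal H$ contains the constants.

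**(T6)** If a linear map $X:\mathcal H\to\mathcal H$ satisfies $\|Xh\|\le\tau\|h\|_\infty$ for all $h$, then $\|X\|_{\rm HS}\lesssim\tau$.

To see this, let $h=\sum_{j\le J}g_jh_j$ with orthonormal $h_j$ and independent standard Gaussians $g_j$. Then $\sum_{j\le J}\|Xh_j\|^2=\mathbb E\|Xh\|^2\le\tau^2\,\mathbb E\|h\|_\infty^2$. Since $\|K_x\|\le1$ and $\|K_x-K_z\|\le\|x-z\|$, Dudley's bound gives $\mathbb E\|h\|_\infty^2\lesssim1$ uniformly in $J$.

## Appendix D. Relation to Existing Works

**Attention and kernel powers.** The network with $p=1$, its GD updates and the attention kernel are from [22]. For smoother targets, [23] inserts exact evaluations of a spectral power of $K$ into the attention matrix, whereas (1) uses a power of $\mathbf A$. The empirical attention kernel is a Fredholm kernel in the sense of [16]. Kernel powers estimated from labeled and unlabeled inputs are analyzed in [24], whose approximation bound needs more unlabeled than labeled points. For $\mathbf Q=\mathbf S$ and infinite width, training is a spectral regularization method, and the rates of such methods under polynomial decay are known [7]. Our comparison with linearized training follows the usual approach, as in [15, 22, 23].

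**Subsampling.** Nyström and projection methods also attain optimal rates in low-dimensional subspaces [12, 18, 21]. In particular, the exponent $3/(12\alpha+2)$ appears in [12] as a sufficient projection dimension. In those methods only the span of the chosen functions matters. In (1) the points also determine the kernel of the training dynamics, and Theorem 3(b) shows that the same number of i.i.d. points does not suffice.

**Sources of the techniques.** The adaptive partition goes back to Birman and Solomyak [6]. Moment-preserving reduction of a measure is known as recombination [13] and has been used for kernel quadrature [9]. The rounding step follows Beck and Fiala [5], and kernel thinning [8] is a related equal-weight method. Theorem 2 adapts Bakhvalov's fooling functions [3] and is a saturation result in the spirit of [19].

## Appendix E. Detailed Proofs

### E.1. Basic Definitions

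**The event $\Omega_S$.** Let $\delta_n=C\log n/n$. By (T1) and (T2), with probability at least $1-1/n$, for all $f\in\mathcal H$,
$$\|\Sigma_n-\Sigma\|_{\rm HS}^2\le\delta_n,\qquad\|f\|_n^2\le2\|f\|_P^2+\delta_n\|f\|^2,\qquad\|f\|_P^2\le2\|f\|_n^2+\delta_n\|f\|^2. \tag{10}$$
This is $\Omega_S$. On this event, (7) gives
$$\|M(\Sigma_n-\Sigma)\|_{\rm HS}^2\le\lambda\delta_n/\varepsilon^2\lesssim\lambda\log n=o(1). \tag{11}$$

We also have $\varepsilon/2\le\widehat\varepsilon_n\le2\varepsilon$ on $\Omega_S$. Indeed, let $g(u)=\min\{1,u/\lambda\}^{s/2}$. Then $\|g(\Sigma)\|_{\rm HS}^2=k\ge1$, and (T4) gives $\|g(\Sigma_n)-g(\Sigma)\|_{\rm HS}\lesssim\sqrt{\delta_n}/\lambda=o(1)$. So at $\varepsilon$, the empirical right side of (2) lies in $[\varepsilon^2/4,4\varepsilon^2]$. That right side is nonincreasing in its argument, and the claim follows.

**The event $\Omega_W$.** Let $K_m(x,z)=\phi(x)^\top\phi(z)$. The event $\Omega_W$ is
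$$\sup_{x,z\in\mathcal X}|K_m(x,z)-K(x,z)|\lesssim\sqrt{\log m/m}=\sqrt\zeta\,\varepsilon^2. \tag{12}$$
To bound its probability, note that $m\gtrsim n$ by (3). The products $\sigma(w^\top x)\sigma(w^\top z)$ are uniformly sub-exponential. Bernstein's inequality and a union bound give (12) on a $1/m$-net of $\mathcal X\times\mathcal X$, with probability at least $1-1/(2n)$. With the same probability $\|\mathbf W(0)\|_{\rm HS}^2\lesssim m$, and then both kernels are $\mathcal O(1)$-Lipschitz. This extends the bound to all pairs. On $\Omega_W$ we have $\|\phi(x)\|\le1$ on $\mathcal X$ and $\|\mathbf A\|\le1$.

**Linearized training.** Write $g_a(x)=\phi(x)^\top\mathbf A^pa$. Let $\Psi a=n^{-1/2}(g_a(x_i))_i$, $H=\Psi^\top\Psi$ and $\bar y=n^{-1/2}(y_i)_i$. Define
$$\bar a_0=0,\qquad\bar a_{t+1}=\bar a_t-\eta\Psi^\top(\Psi\bar a_t-\bar y),\qquad\|v\|_*^2=\|\Psi v\|^2+\varepsilon^2\|v\|^2 .$$
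Then $\bar a_t=\varphi_t(H)\Psi^\top\bar y$, where $\varphi_t(u)=\eta\sum_{j<t}(1-\eta u)^j\le\min\{\eta t,1/u\}$ on $[0,1]$. By (T3), $\|\bar y\|\lesssim1$ with probability at least $1-e^{-n}$.

### E.2. Proofs of the Main Results

Lemmas 7–10 are stated and proved in Section E.4.

**Proof of Theorem 1.** Section E.1 gives the claim on $\widehat\varepsilon_n$. On $\Omega_S$, Theorem 6 gives the size bounds and the conditions (8) and (9). Theorem 5 then gives (K1)–(K3) with $b=1$, and Theorem 4 gives (4). ∎

**Proof of Theorem 2.** Since $K\ge0$, we may take $e_1\ge0$. The kernel vanishes only at antipodal pairs and $P\ge c_PU$. So the continuous function $e_1=\lambda_1^{-1}\int K_ze_1(z)\,dP(z)$ is positive on $\mathcal X$, and hence bounded below. Take $f^*=\mu_0\lambda_1^{s/2}e_1$.

Work on $\Omega_W\cap\{\|\bar y\|\lesssim1\}$, an event that does not involve $\mathbf Q$. Fix any $\mathbf Q$, and let $\mathcal V$ be the span of the $K_z$ with $z\in\operatorname{supp}\omega_{\mathbf Q}$.

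We have $\|\bar a_t\|\le\sqrt{\eta t}\,\|\bar y\|\lesssim1/\varepsilon$. Lemma 7 gives $\|a_t\|\lesssim1/\varepsilon$ and $\|f_t-g_{a_t}\|_\infty\lesssim\varepsilon^{-4}/m\le\varepsilon$. Moreover,
$$g_{a_t}(x)=\int K_m(x,z)\,\phi(z)^\top\mathbf A^{p-1}a_t\,d\omega_{\mathbf Q}(z).$$
By (12), replacing $K_m$ with $K$ changes this by $\mathcal O(\varepsilon)$. So $f_t$ is uniformly within $\mathcal O(\varepsilon)$ of $\mathcal V$.

By a volume argument, there are $2N$ points as in Lemma 10 with $\varrho\asymp N^{-1/(d-1)}$. At least $N$ of their bumps vanish on $\operatorname{supp}\omega_{\mathbf Q}$. Let $\chi$ be the sum of $N$ such bumps, and let $v=T_U^{-1}\chi$. Then $\int\chi\,dU\gtrsim1$, and Lemma 10 gives $\|v\|_U\lesssim\varrho^{-(d+2)}$.

Since $\langle K_z,v\rangle_U=\chi(z)$, the function $v$ is orthogonal to $\mathcal V$ in $L^2(U)$, while
$$\langle e_1,v\rangle_U=\lambda_1^{-1}\int\chi e_1\,dP\gtrsim1 .$$
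Every $f\in\mathcal V$ therefore satisfies $\|f-f^*\|_P\gtrsim\|f-f^*\|_U\gtrsim\varrho^{d+2}$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.** Put $E=\Sigma_Q-\Sigma$. Let $X$ be a bounded function of $\Sigma$, and apply (T1) to the Hilbert–Schmidt operators $Z=(XK_q)\otimes K_q$. Here $\|Z\|_{\rm HS}\le\|X\|$ and $\mathbb E\|Z\|_{\rm HS}^2\le\operatorname{tr}(X\Sigma X)$. For $\|Y\|_{\rm HS}=1$ we have $\mathbb E\langle Z,Y\rangle^2\le\mathbb E\|Y^*XK_q\|^2\le\|X\Sigma X\|$. So with probability at least $1-1/(2n)$,
$$\|XE\|_{\rm HS}^2\lesssim\frac{\operatorname{tr}(X\Sigma X)+\|X\Sigma X\|\log n}N+\frac{\|X\|^2\log^2n}{N^2}. \tag{13}$$
In both parts $N\ge\lambda^{-1}\log n$, so the choice $X=I$ gives $\|E\|_{\rm HS}^2\lesssim\lambda\lesssim1/\log n$.

*Part (a).* Take $X=M$. Then $\operatorname{tr}(M\Sigma M)=N_*$, and both $\|M\Sigma M\|$ and $\|M\|$ are at most $\lambda^{2-s}=\varepsilon^{-2+4/s}$. Thus $\|ME\|_{\rm HS}\le1/(4p)$ when $C$ is large. By (T4), $\|M\mathcal E\|_{\rm HS}\le p\|ME\|_{\rm HS}$ and $\|\mathcal E\|_{\rm HS}\le p\|E\|_{\rm HS}$. Theorems 5 and 4 now give (4). The last sentence of (a) follows from $N_*\le\|M\|^2\le\lambda^{1-s}$, $\log n\le1/\lambda$ and $\lambda^{1-s}\lesssim n\lambda=o(n)$.

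*Part (b).* Here $\varepsilon^2=\lambda^3$, $k\asymp\lambda^{-1/(2\alpha)}\asymp n^{1/(6\alpha+1)}$ and $N_*\asymp k/\lambda$. Let $b^2=N_*/N$, so that $1\le b\le1/\varepsilon$ and $k/N\asymp b^2\lambda$. Let $h$ be the positive constant function with $\|h\|=\mu_0$. Put $f^*=\Sigma h$ and $g=-Eh$. Let $\mu=\vartheta\lambda$, where $\vartheta\in(0,1)$ is chosen below. The implied constants do not depend on $\vartheta$.

*Step 1: the network is close to $\Sigma_Q\theta$ with $\|\theta\|\lesssim b$.* If $C$ is large enough in terms of $\vartheta$, then (T2) holds for $\Sigma_Q$ at level $\mu$, and hence also at level $\lambda$. By (13) with $X=(\Sigma+\lambda)^{-1/2}$,
$$\|(\Sigma+\lambda)^{-1/2}E\|_{\rm HS}^2\lesssim k/N\asymp b^2\lambda .$$
Since $M^2\preceq C\lambda^{-1}(\Sigma+\lambda)^{-1}$, this gives (8), and hence (K2) and (K3).

Put $v^\circ=(\Sigma_Q+\lambda)^{-1}g$ and $\theta^\circ=h+v^\circ$. Then $f^*-\Sigma_Q\theta^\circ=\lambda v^\circ$, and (T2) gives
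$$\|(\Sigma+\lambda)^{1/2}v^\circ\|\asymp\|(\Sigma_Q+\lambda)^{1/2}v^\circ\|\lesssim b\sqrt\lambda. \tag{14}$$
With (10), this proves (K1). By Theorem 4, for every $t\in[T]$ there is $\theta$ with $\|\theta\|\lesssim b$ and $\|f_t-\Sigma_Q\theta\|_P\lesssim\zeta^{1/4}b\varepsilon$. All these events together have probability $1-o(1)$.

*Step 2: a consequence of small error.* Let $e=f^*-\Sigma_Q\theta$. It suffices to show that $\|e\|_P\ge\vartheta b\varepsilon$, because $\zeta$ can be made small through (3). We may therefore assume $\|e\|_P\le b\varepsilon$. Then $v=\theta-\theta^\circ$ satisfies $\|v\|\lesssim b$ and $\|\Sigma_Qv\|_P\lesssim b\varepsilon$.

Using $\Sigma_Q\preceq\frac32\Sigma+\frac\lambda2$ and $\lambda u^2\le u^3+\lambda^3$ for $u\ge0$, we get
$$\langle v,\Sigma_Q^3v\rangle\le3\|\Sigma_Qv\|_P^2+\lambda^3\|v\|^2\lesssim b^2\lambda^3 .$$
Since $\lambda^2u\le u^3+\lambda^3$, this and (14) give $\|\Sigma_Q^{1/2}(\theta-h)\|\lesssim b\sqrt\lambda$.

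Let $L=\Sigma^{1/2}(\Sigma+\mu)^{-1}$. By (T2), $\|L\Sigma_Q^{1/2}\|\le2$. Applying $L$ to the identity $g=e+\Sigma_Q(\theta-h)$ gives
$$\|Lg\|\le\|e\|_P/\mu+C_2b\sqrt\lambda, \tag{15}$$
with $C_2$ independent of $\vartheta$.

*Step 3: the left side of (15) is large.* The vector $-Lg$ is the mean of $N$ independent copies of $Y=h(q)LK_q-L\Sigma h$. Since $\|L\Sigma h\|\le\mu_0$,
$$V:=\mathbb E\|Y\|^2\ge c\sum_j\frac{\lambda_j^2}{(\lambda_j+\mu)^2}-\mu_0^2\gtrsim\vartheta^{-1/(2\alpha)}k .$$
For large $n$ we have $V\ge1$ and $\|Y\|^2\le N$, because $\|Y\|^2\lesssim1/\mu$. Therefore
$$\mathbb E\Big\|\sum_iY_i\Big\|^4\le N\,\mathbb E\|Y\|^4+3N^2V^2\le4N^2V^2 .$$
By the Paley–Zygmund inequality, $\|Lg\|^2\ge V/(2N)$ with probability at least $1/16$. Choose $\vartheta$ so small that this implies $\|Lg\|\ge(C_2+1)b\sqrt\lambda$. Then (15) gives $\|e\|_P\ge\mu b\sqrt\lambda=\vartheta b\varepsilon$. The total probability is at least $1/16-o(1)\ge1/20$. ∎

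### E.3. Proofs of the Key Results

**Proof of Theorem 4.** *Step 1: passage to finite width.* Define
$$G(x,z)=\langle K_x,\Sigma_Q^{2p}K_z\rangle,\qquad G_m(x,z)=\phi(x)^\top\mathbf A^{2p}\phi(z).$$
If $T_Q$ is the integral operator of $K$ on $L^2(\omega_{\mathbf Q})$, then $G(x,z)=\langle K_x,T_Q^{s-2}K_z\rangle_{\omega_{\mathbf Q}}$. The same formula with $K_m$ gives $G_m$. Since $s-2\ge1$, (12) and (T4) give $\sup|G-G_m|\lesssim\sqrt\zeta\,\varepsilon^2$.

Let $\nu=(P+P_n)/2$, and let $T_G,T_{G_m}$ be the integral operators on $L^2(\nu)$. By polar decomposition, the sets $\{\Sigma_Q^p\theta:\|\theta\|\le1\}$ and $\{g_a:\|a\|\le1\}$ are the images of the unit ball of $L^2(\nu)$ under $T_G^{1/2}$ and $T_{G_m}^{1/2}$. By (T4),
$$\text{their Hausdorff distance in }L^2(\nu)\text{ is }\mathcal O(\zeta^{1/4}\varepsilon). \tag{16}$$
Hence (K1) and (K3) give a vector $a^\circ$ such that
$$\|a^\circ\|\lesssim b,\qquad\|g_{a^\circ}-f^*\|_P+\|g_{a^\circ}-f^*\|_n\lesssim b\varepsilon,\qquad\|g_v\|_P\lesssim\|v\|_*\ \text{ for all }v. \tag{17}$$

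The positive $\gamma_j$ are the positive eigenvalues of $\mathbf G=(G(x_i,x_j)/n)_{i,j}$, and
$$\sum_j\min\{\varepsilon^2,\gamma_j\}=\min_\Pi\big\{\varepsilon^2\operatorname{rank}\Pi+\operatorname{tr}\mathbf G-\operatorname{tr}(\Pi\mathbf G)\big\},$$
where $\Pi$ ranges over orthogonal projections. Replacing $G$ with $G_m$ turns $\mathbf G$ into $\Psi\Psi^\top$ and changes the expression in braces by $\mathcal O(\varepsilon^2(1+\operatorname{rank}\Pi))$. So (K2) gives $\operatorname{tr}(H(H+\varepsilon^2)^{-1})\lesssim b^2k$.

*Step 2: linearized training.* Let $u=\bar y-\Psi a^\circ$. It is the sum of $\xi/\sqrt n$ and a vector of norm $\mathcal O(b\varepsilon)$. By (T3), with probability at least $1-e^{-k}$,
$$\|(H+\varepsilon^2)^{-1/2}\Psi^\top u\|^2\lesssim b^2\varepsilon^2+\sigma_0^2(b^2k+k)/n\lesssim b^2\varepsilon^2 .$$
We have $\bar a_t-a^\circ=-(I-\eta H)^ta^\circ+\varphi_t(H)\Psi^\top u$, and $\|(H+\varepsilon^2)\varphi_t(H)\|\le1+c_1$ for $t\le T$. So the second term has $\|\cdot\|_*$-norm $\mathcal O(b\varepsilon)$. Since $\|H(I-\eta H)^{2t}\|\le1/(\eta t)$, we obtain for all $t\in[T]$
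$$\|\bar a_t\|\lesssim b,\qquad\|\bar a_t-a^\circ\|_*^2\lesssim b^2/(\eta t).$$

*Step 3: training of both layers.* On the event $\|\bar y\|\lesssim1$, Lemma 7 gives $\|a_t\|\lesssim b$ and
$$\|a_t-\bar a_t\|_*+\|f_t-g_{a_t}\|_\infty\lesssim\zeta b\varepsilon .$$
With (17), this proves the risk bound. Applying (16) to $g_{a_t}$ gives $\theta$. ∎

**Proof of Theorem 5.** Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues above $\lambda$, and let $\Pi^\perp=I-\Pi$. Then $\operatorname{rank}\Pi\le k$, and for all $f\in\mathcal H$,
$$\|\Sigma^{-p}\Pi f\|\le\sqrt2\,\|Mf\|,\qquad\|\Pi^\perp f\|_P\le\sqrt2\,\varepsilon\|Mf\|. \tag{18}$$
Since $\|\Pi^\perp\Sigma^p\|_{\rm HS}^2\le\lambda$, the second condition in (8) gives
$$\delta_n\|\mathcal E\|_{\rm HS}^2+\delta_n\|\Pi^\perp\Sigma_Q^p\|_{\rm HS}^2\lesssim1/n\lesssim\varepsilon^2. \tag{19}$$

*(K2).* The $\gamma_j$ are the squared singular values of $\Sigma_n^{1/2}\Sigma_Q^p$, and $\Sigma_n^{1/2}\Pi\Sigma_Q^p$ has rank at most $k$. By the Eckart–Young theorem, (10), (18) and (19),
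$$\sum_j\min\{\varepsilon^2,\gamma_j\}\le k\varepsilon^2+\|\Sigma_n^{1/2}\Pi^\perp\Sigma_Q^p\|_{\rm HS}^2\lesssim k\varepsilon^2+\sum_{\lambda_j\le\lambda}\lambda_j^s+\varepsilon^2\|M\mathcal E\|_{\rm HS}^2\lesssim b^2k\varepsilon^2 .$$

*(K3).* For $f=\Sigma_Q^p\theta$ we have $\|f\|^2\le\|f\|_P^2/\lambda+\|\Pi^\perp\Sigma_Q^p\|^2\|\theta\|^2$. Insert this in the last inequality of (10), and use (19) and $\delta_n/\lambda\le1/2$.

*(K1).* By (9) and (18), $\|\Sigma^{-p}\Pi\mathcal E\|\le1/2$. So the equation $\theta^\circ=h-\Sigma^{-p}\Pi\mathcal E\theta^\circ$ has a solution with $\|\theta^\circ\|\le2\mu_0$. It satisfies
$$\Sigma_Q^p\theta^\circ-f^*=\Pi^\perp\mathcal E\theta^\circ .$$
The right side has $L^2(P)$ norm $\mathcal O(\varepsilon)$ by (18). It has $L^2(P_n)$ norm $\mathcal O(\varepsilon)$ by (10) and (19). ∎

**Proof of Theorem 6.** Recall that $\widehat\varepsilon_n\asymp\varepsilon$ on $\Omega_S$.

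*Step 1: the size.* Let $n_l$ be the number of cubes of level $l$ that are split. Then $N\le R(1+2^d\sum_ln_l)$. Only $\mathcal O(\rho_l^{1-d})$ cubes of level $l$ meet the sphere, and their loads sum to $\mathcal O(1)$. Therefore
$$\sum_ln_l\lesssim\sum_{l\le l_0}\rho_l^{1-d}+\sum_{l>l_0}\frac{\rho_l^3}{\tau_l}\lesssim\rho_{l_0}^{1-d}+\frac{\rho_{l_0}^3}{\varepsilon}\lesssim\varepsilon^{-\frac{d-1}{d+2}} .$$
This proves (5). A split requires $\rho_l^3>\tau_l$, so splits occur only on levels $l\lesssim\log n$. On these levels $\tau_l\gtrsim\varepsilon/\log^3n$.

For (6), let $s=3$, and pick a training input in each split cube of level $l$. A greedy choice retains $\gtrsim n_l$ of these points that are separated as in Lemma 10, with $\varrho=4\sqrt d\,\rho_l$. Each bump $\chi_i$ equals $1$ on the part of the sphere in its cube. So every $f=\sum_i\beta_i\chi_i$ satisfies
$$\|f\|_n^2\ge\tau_l\rho_l^{-3}\sum_i\beta_i^2\gtrsim\tau_l\|f\|^2 .$$
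Since $\delta_n=o(\tau_l)$, (10) gives $\|f\|_P^2\gtrsim\tau_l\|f\|^2$. By the min–max principle, $n_l\lesssim\#\{j:\lambda_j\ge c\tau_l\}$. Summing over the levels gives (6).

In the remaining steps, the implied constants do not depend on $c_0$.

*Step 2: the increments.* Write $\omega-P_n=\sum_l\nu_l$, where $\nu_l$ is the change made on the leaves of level $l$. Then $|\nu_l|\le P_n+\omega$, and Lemma 9 applies to $\nu_l$ with $\tau=2\tau_l$. These parameters satisfy
$$\sum\tau\lesssim c_0\varepsilon,\qquad\sum\sqrt\tau\lesssim\sqrt{c_0\varepsilon}. \tag{20}$$

Suppose that the rounding step is used, with $s=3$ and $N\ge\varepsilon^{-d/(d+2)}/c_0$. Each value stays between the floor and the ceiling of its initial value. So after each level, the values divided by $N$ define a probability measure. Let $\nu_l'$ be the change of this measure at level $l$.

A cube starts with at most $2^dR$ non-integer values, so the change on it has total variation $\mathcal O(1/N)$. Thus Lemma 9 applies to $\nu_l'$ with $\tau\asymp\rho_l^3/N$, and $\|\nu_l'\|_1\lesssim\rho_l^{1-d}/N$. Put $\bar\rho=\lambda^{1/(d+2)}$. Since $\lambda=\varepsilon^{2/3}$, the condition on $N$ gives
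$$\bar\rho^{\,3}/N\le c_0\varepsilon,\qquad\bar\rho^{\,(4-d)/2}/N\le c_0\lambda .$$

By the first inequality, the *fine* increments, those with $\rho_l\le\bar\rho$, also satisfy (20). Lemma 9(a) bounds each other increment by $\|\Sigma_{\nu_l'}\|_{\rm HS}\lesssim\rho_l^{(4-d)/2}/N$, and the final rounding contributes $\mathcal O(1/N)$. Since $d\ge5$, these *coarse* contributions sum to $\mathcal O(c_0\lambda)$. After multiplication by $M$ they sum to $\mathcal O(c_0)$, because $\|M\|\le1/\lambda$.

With or without rounding, Lemma 9(a) and (20) give $\|\Sigma_Q-\Sigma\|_{\rm HS}\lesssim\sqrt{\delta_n}+\sqrt{c_0\varepsilon}$. By (T4), the second condition in (8) follows.

*Step 3: the case $s=3$.* Let $\nu$ range over $P_n$, $\omega$ and the measures produced by the rounding step, if it is used. Put
$$\Delta=\max_\nu\|M(\Sigma_\nu-\Sigma)\|,\qquad\Delta_2=\max_\nu\|M(\Sigma_\nu-\Sigma)\|_{\rm HS}.$$
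For $s=3$ we have $\|M\Sigma\|\le1$ and $\|M\Sigma\|_{\rm HS}\le\sqrt k$. By (7), each of these measures satisfies
$$\|M\Sigma_\nu M\|\le(1+\Delta)/\varepsilon,\qquad\operatorname{tr}(M\Sigma_\nu M)\le(\sqrt k+\Delta_2)/\varepsilon .$$
The absolute value of each increment is at most the sum of two of these measures. Apply Lemma 9(b) to the leaf increments and the fine increments, and add the coarse contributions. By (11) and (20),
$$\Delta\lesssim o(1)+c_0+\sqrt{c_0(1+\Delta)},\qquad\Delta_2\lesssim o(1)+c_0+\sqrt{c_0(\sqrt k+\Delta_2)} .$$
Both $\Delta$ and $\Delta_2$ are finite. For small $c_0$ and large $n$ it follows that $\Delta\le1/4$ and $\Delta_2\lesssim\sqrt k$. This proves (9) and the first condition in (8).

*Step 4: the case $s\ge5$.* Here $p\ge2$. Put $E=\Sigma_Q-\Sigma$ and $F=\Sigma_Q-\Sigma_n$. By Lemma 9(a), Lemma 9(c) and (20), for large $n$,
$$\|E\|_{\rm HS}+\|F\|_{\rm HS}\lesssim\sqrt{c_0\varepsilon},\qquad\|MF\Sigma_n\|_{\rm HS}\lesssim c_0 .$$
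For $u,v\in[0,1]$ we have $|u^p-v^p|\le p|u-v|(u^{p-1}+v)$. So (T4) gives
$$\|M\mathcal E\|_{\rm HS}\le p\|M\Sigma^{p-1}E\|_{\rm HS}+p\|ME\Sigma_Q\|_{\rm HS}.$$
Since $\|M\Sigma^{p-1}\|\le1/\lambda\le\varepsilon^{-1/2}$, the first term is $\mathcal O(\sqrt{c_0})$. For the second, write
$$E\Sigma_Q=(\Sigma_n-\Sigma)\Sigma_Q+F\Sigma_n+F^2 .$$
By (11) and $\|M\|\le1/\varepsilon$, that term is $o(1)+\mathcal O(c_0)$. Hence $\|M\mathcal E\|_{\rm HS}\le1/4$ for small $c_0$ and large $n$, which gives (8) and (9). ∎

### E.4. The Lemmas and Their Proofs

**Lemma 7.** *Assume $\Omega_W$ and $\|\bar y\|\lesssim1$, and let $\mathbf Q$ be any attention sample. Suppose that $\|\bar a_t\|\le b\lesssim1/\varepsilon$ for all $t\le T$. Then for all $t\le T$,*
$$\|a_t\|\le2b,\qquad\|a_t-\bar a_t\|_*\lesssim\zeta b\varepsilon,\qquad\|f_t-g_{a_t}\|_\infty\lesssim\frac{b^2}{\varepsilon^2m}\lesssim\zeta b\varepsilon .$$

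**Proof.** Define $\Psi_t$ like $\Psi$, with $\phi_{\mathbf W(t)}(x_i)$ in place of $\phi(x_i)$. Let $u_t=\Psi_ta_t-\bar y$ and $v_t=a_t-\bar a_t$. We prove the claims, together with $\|u_t\|\le\|\bar y\|+1$, by induction on $t$. They hold at $t=0$.

Suppose that $\|a_j\|\le2b$ and $\|u_j\|\le\|\bar y\|+1$ for all $j<t$. Algorithm 1 gives $\|\mathbf W(j+1)-\mathbf W(j)\|_{\rm HS}\le\eta\|a_j\|\|u_j\|/\sqrt m$. Since $\sigma$ is $1$-Lipschitz, for all $j\le t$,
$$\|\Psi_j-\Psi\|\le\sup_{x\in\mathcal X}\|\phi_{\mathbf W(j)}(x)-\phi(x)\|\le D:=\frac{Cb}{\varepsilon^2m}.$$
Subtracting the two recursions gives
$$v_{j+1}=(I-\eta H)v_j-\eta\Psi^\top(\Psi_j-\Psi)a_j-\eta(\Psi_j-\Psi)^\top u_j .$$

For $0\le j<T$, let
$$\pi_j=\sup_{u\in[0,1]}(u+\varepsilon^2)(1-\eta u)^j\lesssim\min\Big\{1,\frac1{\eta(j+1)}\Big\}.$$
Then $\|(I-\eta H)^j\Psi^\top z\|_*\le\pi_j\|z\|$ and $\|(I-\eta H)^jv\|_*\le\sqrt{\pi_j}\,\|v\|$. Unrolling the recursion gives
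$$\|v_t\|_*\lesssim D\eta\sum_{j<T}\big(b\pi_j+\sqrt{\pi_j}\big)\lesssim D\big(b\log m+1/\varepsilon\big)\lesssim\zeta b\varepsilon .$$

For small $\zeta$ it follows that $\|v_t\|\le b$. Hence $\|a_t\|\le2b$ and $\|f_t-g_{a_t}\|_\infty\le2bD$. Finally, $\Psi\bar a_t-\bar y=-(I-\eta\Psi\Psi^\top)^t\bar y$, so
$$\|u_t\|\le\|\bar y\|+\|v_t\|_*+2bD\le\|\bar y\|+1 .$$
This closes the induction. ∎

An *atom* on a cube $B$ is a finitely supported signed measure on $B\cap\mathcal X$ that annihilates all polynomials of degree at most $d+3$. For an atom $\nu$, write $F_\nu=\int K_x\,d\nu(x)$.

**Lemma 8.** *An atom $\nu$ on a cube $B$ of level $l$ satisfies*
$$|F_\nu(z)|\lesssim\rho_l^3\|\nu\|_1\,\psi_B(z)\qquad\text{for all }z\in\mathcal X. \tag{21}$$
*If $\nu_B$ are atoms on distinct cubes of level $l$, then*
$$\Big\|\sum_BF_{\nu_B}\Big\|_\infty\lesssim\rho_l^3\max_B\|\nu_B\|_1,\qquad\Big\|\sum_BF_{\nu_B}\Big\|^2\lesssim\rho_l^3\sum_B\|\nu_B\|_1^2. \tag{22}$$

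**Proof.** As a function of $u=x^\top z$, the kernel has second derivative $\frac{\kappa^2}{2\pi}(1-u^2)^{-1/2}$. Near $u=\pm1$ it is therefore an affine function plus $(1\mp u)^{3/2}$ times an analytic function. On the sphere, $2(1\mp u)=\|x\mp z\|^2$. A partition of unity gives smooth functions $g_1,g_2,g_3$ on $\mathbb R$ such that
$$K(x,z)=\|x-z\|^3g_1(x^\top z)+\|x+z\|^3g_2(x^\top z)+g_3(x^\top z).$$

Use this formula to extend $K(\cdot,z)$ to $[-2,2]^d$. The extension has uniformly Lipschitz second derivatives. Its derivatives of order $d+4$ are $\mathcal O(\operatorname{dist}(x,\{z,-z\})^{-d-1})$.

Subtract from $K(\cdot,z)$ a Taylor polynomial at the center of $B$, which $\nu$ annihilates. Use degree $2$ if $\operatorname{dist}(\{z,-z\},B)\le\rho_l$, and degree $d+3$ otherwise. In both cases the remainder on $B$ is $\mathcal O(\rho_l^3\psi_B(z))$. This proves (21), and summing over $B$ proves the first bound in (22).

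For the second bound, (21) gives
$$|\langle F_{\nu_B},F_{\nu_{B'}}\rangle|=\Big|\int F_{\nu_B}\,d\nu_{B'}\Big|\lesssim\rho_l^3\|\nu_B\|_1\|\nu_{B'}\|_1\sup_{z\in B'}\psi_B(z).$$
The matrix with entries $\sup_{B'}\psi_B$ has bounded row and column sums, because $\sum_{j\in\mathbb Z^d}(1+\|j\|)^{-d-1}<\infty$. Schur's test completes the proof. ∎

**Lemma 9.** *Let $\nu=\sum_B\nu_B$, summed over distinct cubes of level $l$. Suppose that each $\nu_B$ is finitely supported on $B\cap\mathcal X$, annihilates the polynomials of degree at most $2d+6$, and satisfies $\rho_l^3\|\nu_B\|_1\le\tau$.*

*(a) We have $\|\Sigma_\nu\|_{\rm HS}^2\lesssim\tau\|\nu\|_1$.*

*(b) We have*
$$\|M\Sigma_\nu\|\lesssim\frac\tau\varepsilon+\sqrt{\tau\|M\Sigma_{|\nu|}M\|},\qquad\|M\Sigma_\nu\|_{\rm HS}\lesssim\frac\tau\varepsilon+\sqrt{\tau\operatorname{tr}(M\Sigma_{|\nu|}M)} .$$

*(c) If also $\|\nu\|_1\le2$ and $\rho_l^3\int\psi_B\,dP_n\le\tau$ for each of these cubes, then $\|M\Sigma_\nu\Sigma_n\|_{\rm HS}\lesssim\tau/\varepsilon$.*

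**Proof.** Restrict the polynomials of degree at most $d+3$ to the support of $\nu_B$. For a basis of this space, choose interpolation nodes in the support that maximize the absolute value of the Vandermonde determinant. There are at most $R$ nodes, and by Cramer's rule the Lagrange functions are bounded by $1$ on the support. Let $\mathcal Ih$ be the resulting interpolant of $h$ on each cube. Split $\Sigma_\nu=E_1+E_2$, where
$$E_1h=\int K_x\,(\mathcal Ih)(x)\,d\nu(x),\qquad E_2h=\int K_x\,(h-\mathcal Ih)(x)\,d\nu(x).$$

*The operator $E_1$.* Since $\nu_B$ annihilates polynomials of degree at most $2d+6$, the measure $(\mathcal Ih)\nu_B$ is an atom. Its total variation is at most $R\|h\|_\infty\|\nu_B\|_1$. By (22),
$$\|E_1h\|_\infty\lesssim\tau\|h\|_\infty,\qquad\|E_1h\|^2\lesssim\tau\|\nu\|_1\|h\|_\infty^2 .$$
By (7) and (T6),
$$\|ME_1\|_{\rm HS}\lesssim\tau/\varepsilon,\qquad\|E_1\|_{\rm HS}^2\lesssim\tau\|\nu\|_1. \tag{23}$$

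*The operator $E_2$.* For $x\in\operatorname{supp}\nu_B$, the functional $h\mapsto(h-\mathcal Ih)(x)$ is integration against an atom $\nu^x$ on $B$, with $\|\nu^x\|_1\le R+1$. Given $h$, let $x_B$ maximize $|h-\mathcal Ih|$ on $\operatorname{supp}\nu_B$. Apply the second bound in (22) to arbitrary multiples of the atoms $\nu^{x_B}$. By duality,
$$\sum_B\langle F_{\nu^{x_B}},h\rangle^2\lesssim\rho_l^3\|h\|^2 .$$
So the map $V:\mathcal H\to L^2(|\nu|)$ with $Vh=h-\mathcal Ih$ satisfies $\|V\|^2\lesssim\tau$.

Now $E_2=YV$, where $Yg=\int K_x\,g(x)\,d\nu(x)$ and $YY^*=\Sigma_{|\nu|}$. Hence
$$\|Y\|_{\rm HS}^2\le\|\nu\|_1,\qquad\|MY\|^2=\|M\Sigma_{|\nu|}M\|,\qquad\|MY\|_{\rm HS}^2=\operatorname{tr}(M\Sigma_{|\nu|}M).$$
Together with (23), these prove (a) and (b).

For (c), the bound (21) gives, at every $x\in\operatorname{supp}\nu$,
$$|(V\Sigma_nh)(x)|=\Big|\int F_{\nu^x}(z)\,h(z)\,dP_n(z)\Big|\lesssim\tau\|h\|_\infty .$$
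Thus $\|E_2\Sigma_nh\|_\infty\lesssim\tau\|h\|_\infty$. Now (7), (T6) and (23) give the claim. ∎

**Lemma 10.** *Let $0<\varrho\le4\sqrt d$, and let $z_1,\dots,z_J\in\mathcal X$ satisfy $\|z_i\pm z_j\|\ge5\varrho$ for $i\ne j$ and both signs. There are smooth even functions $\chi_i:\mathcal X\to[0,1]$ with disjoint supports, with $\chi_i=1$ within distance $\varrho$ of $z_i$, such that every $f=\sum_i\beta_i\chi_i$ satisfies*
$$\|f\|^2\lesssim\varrho^{-3}\sum_i\beta_i^2,\qquad\|T_U^{-1}f\|_U^2\lesssim\varrho^{\,d-1-2(d+2)}\sum_i\beta_i^2 .$$

**Proof.** Fix a smooth function $g:\mathbb R\to[0,1]$ with $g=1$ on $(-\infty,1]$ and $g=0$ on $[2,\infty)$. Put
$$\chi_i(x)=g\big((1-(x^\top z_i)^2)/\varrho^2\big).$$
If $r=\min_\pm\|x\pm z_i\|$, then $r^2/2\le1-(x^\top z_i)^2\le r^2$. So $\chi_i=1$ for $r\le\varrho$ and $\chi_i=0$ for $r\ge2\varrho$. In particular, the supports are disjoint and have $U$-measure $\mathcal O(\varrho^{d-1})$.

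Let $\Delta_{\mathcal X}$ be the spherical Laplacian. The derivatives of $\chi_i$ of order $j$ are $\mathcal O(\varrho^{-j})$. So for each fixed even integer $u\ge0$,
$$\|(1-\Delta_{\mathcal X})^{u/2}f\|_U^2\lesssim\varrho^{\,d-1-2u}\sum_i\beta_i^2 .$$
Hölder's inequality for the spherical harmonic coefficients extends this to each real $u\ge0$.

Since $f$ is even, (T5) shows that the left side is comparable to $\|f\|^2=\|T_U^{-1/2}f\|_U^2$ for $u=(d+2)/2$, and to $\|T_U^{-1}f\|_U^2$ for $u=d+2$. ∎
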